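# Consensus Without Evidence: How Large Must an Exploring Ensemble Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that explores where its ensemble disagrees needs the disagreement to last until the evidence arrives. We ask how many members this takes in a $d$-dimensional linear bandit with adaptively changing action sets, when the members are never re-randomised. Existing guarantees over $T$ rounds use of order $d\log T$ members, while the known rank obstruction stops at $d/2$. The main result locates the regret exponent to within one member. With $M\ge 2d+2$ Gaussian members and a standard-deviation bonus, the best tuning has worst-case regret between
$$T^{\frac12+\frac{d-1}{2(M-d-1)}-o(1)}\qquad\text{and}\qquad T^{\frac12+\frac{d-1}{2(M-d-2)}+o(1)}.$$
The lower bound offers at most two actions per round and sees only the learner's choices. For long horizons, the ensemble size needed for regret $\sqrt T\,\mathrm{poly}(d,\log T)$ is $\Theta(d\log T/\log(d\log T))$. Under a mild size condition, corresponding bounds hold for the incremental bonus whose analysis Ash et al. left open. The lower bounds concern adaptive action sets, and we make no such claim for a fixed set.

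## 1 Introduction

Exploration methods often train several predictors on randomly perturbed data and reward actions on which they disagree. In practice each observation is perturbed once, because redrawing the perturbations would mean retraining every member. The same random numbers then influence all later decisions, and those decisions influence the data.

Estimating uncertainty on fixed data and on data shaped by the estimator are different tasks. For a fixed dataset, a constant multiple of $d$ members measures uncertainty in every direction of a linear model. Guarantees for sequential decisions use an extra factor $\log T$. Here we ask whether the horizon must enter the ensemble size, and what regret a smaller ensemble can achieve.

Following the Gaussian analysis of Bernardino and Aparicio [1], we separate an ensemble's mean from its scatter, which has $M-1$ degrees of freedom. They note that two scatter laws with variance ratio $\vartheta$ then have divergence $\frac{M-1}{2}(\vartheta-1-\ln\vartheta)$. We read this quantity as the cost of making the scatter misleading. After $T$ observations, a design can distinguish about $T^{(d-1)/2}$ directions, which supplies $\frac{d-1}{2}\ln T$ nats. Equating supply and cost suggests that the scatter can understate variance by a factor near $T^{(d-1)/(M-1)}$.

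That calculation is only an interpretation. Our main result, Proposition 4, proves a corrected version in both directions. The lower bound for $M$ members has the same exponent as the upper bound for $M+1$.

## 2 Related work

### 2.1 Disagreement as an exploration bonus

Ensemble standard deviations serve as bonuses in Q-ensembles and SUNRISE [2, 3]. Ash et al. [4] use the largest absolute prediction of $M$ regressors fitted to random targets. When targets are redrawn in every round, $M=\Theta(\log(T/\delta))$ gives regret $\tilde O(d\sqrt T)$ for polynomially many actions. When targets are drawn once, their guarantee covers only multi-armed bandits. They conjecture an extension to linear bandits for "reasonable ensemble sizes". We determine which sizes work when action sets can adapt.

### 2.2 Ensemble size in linear bandits

Ensemble sampling [5] follows one randomly chosen member. Janz, Litvak and Szepesvári [6] analyse a symmetrised version with $\Theta(d\log T)$ members and note that their method also covers maximisation over the ensemble. Janz, Akhavan and Szepesvári [7] sharpen the regret at that size. They also prove linear regret on the unit ball when $M\le d/2$. Hwang and Oh [8] pursue smaller ensembles and quote the same lower bound. Li et al. [9] track a covariance matrix under adaptive data with $\Theta(d\log T)$ members.

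Our upper bound follows the covering approach of [6, 7, 9] and uses the Brownian embedding of [7]. It keeps the exact small-ball exponent, which lets it reach ensembles of about $2d$ members. We know of no earlier lower bound that grows like $d$ times an unbounded function of the horizon.

### 2.3 Adaptive designs

Adaptive queries can defeat a linear sketch [10, 11]. Those attacks concern sketches smaller than the ambient dimension, whereas our ensemble has full rank. Closer in spirit are the examples of Lai and Wei [12] and Lattimore [13], in which adaptive covariates enlarge the error of one least-squares estimate. We instead make many independently perturbed estimates agree, and compute the rate.

## 3 Materials and methods

### 3.1 The bandit model

Let $d\ge2$. In round $t$, the learner chooses $a_t$ from a compact set $\mathcal A_t$ in the unit ball of $\mathbb R^d$. It receives $Y_t=\langle a_t,\theta\rangle+\text{noise}$, where $\|\theta\|\le1$ and the noise is conditionally centred and 1-sub-Gaussian. Regret is
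$$R_T=\sum_{t\le T}\max_{a\in\mathcal A_t}\langle a-a_t,\theta\rangle .$$

An *ordinary* environment chooses $\mathcal A_t$ from past actions, past rewards and its own coins. An *inspecting* environment may also see the current members. Neither sees future perturbations. LinUCB has regret $\tilde O(d\sqrt T)$ against both [14].

### 3.2 Two bonus rules

For $\lambda\ge1$, put $V_t=\lambda I+\sum_{s\le t}a_sa_s^\top$ and $\hat\theta_t=V_t^{-1}\sum_{s\le t}a_sY_s$. Member $j$ is $\hat\theta_t+V_t^{-1}S_t^j$, where
$$S_t^j=\sqrt\lambda\,g^j+\sum_{s\le t}a_s\xi_s^j. \tag{1}$$
The vectors $g^j$ and scalars $\xi_s^j$ are independent standard Gaussians, each drawn once.

The learner maximises $I(a)=\langle a,\hat\theta\rangle+\beta N(a)$, where $\beta\ge0$ and we omit the current time. We consider two choices of $N$.

- The *deviation bonus* is the sample standard deviation of the members' predictions. Rotate the member index so that one coordinate is the mean, and discard that coordinate. This leaves a matrix $S$ with $\nu=M-1$ columns of the form (1), and $N(a)=\|S^\top V^{-1}a\|/\sqrt\nu$.
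- The *maximum bonus* of [4] keeps all $\nu=M$ columns and has $N(a)=\|S^\top V^{-1}a\|_\infty$.

In both cases,
$$\|S^\top V^{-1}a\|/\sqrt\nu\le N(a)\le\|S^\top V^{-1}a\|. \tag{2}$$

### 3.3 Outcome and conventions

The primary outcome is the worst-case median regret after tuning,
$$R^*=\inf_{1\le\lambda\le\sqrt T,\ \beta\ge0}\ \ \sup_{\text{ordinary environments}}\operatorname{median}(R_T).$$
Define
$$\kappa(\nu)=\frac{d-1}{2\max\{\nu-d,\ d-1\}}.$$

We write $\|u\|_V^2=u^\top Vu$. Matrix norms are operator norms unless marked, and $c,C$ denote positive absolute constants that may change between uses.

Propositions 2–4 share the following assumptions. Fix $\varepsilon\in(0,1)$ and put
$$\alpha=(1-\varepsilon)\kappa(\nu),\qquad \ell=AM\log T,$$
where $A\ge64$ is sufficiently large in terms of $\varepsilon$ alone. We assume $\nu\ge5$, $1\le\lambda\le\sqrt T$ and $T\ge\ell^{C_0}$ for a sufficiently large absolute constant $C_0$.

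## 4 Results

### 4.1 How far can disagreement understate uncertainty?

The LinUCB width of an action is $\|a\|_{V^{-1}}$. With $u=V^{-1}a$, the ratio of the deviation bonus to this width is $\|S^\top u\|/(\sqrt\nu\|u\|_V)$.

**Proposition 1 (A floor under the scatter).** *Let $T\ge d$, $\nu\ge d+2$ and $0<\delta<1/2$. Against any inspecting environment, with probability at least $1-\delta$,*
$$\rho\|u\|_{V_t}\le\frac{\|S_t^\top u\|}{\sqrt\nu}\le H\|u\|_{V_t}\qquad\text{for all }u\text{ and all }t\le T,$$
*where*
$$\rho=\frac18\left(\frac{CT\log^2T}{\delta^3}\right)^{-\frac{d-1}{2(\nu-d-1)}},\qquad H=C\sqrt{1+\frac{d\log(T/\delta)}{\nu}}.$$

The floor falls polynomially with the horizon. The next result nearly reaches it. An action is *forced* if it is the only one offered. Put
$$\gamma=\ell^{-8},\qquad \theta=\frac{e_1+e_2}{2},\qquad x=\frac{(1+\gamma)e_1-e_2}{2}.$$
The test action $x$ has positive mean reward $\gamma/4$.

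**Proposition 2 (Members agree while the estimate is wrong).** *There are a coordinate subspace $U\ni e_1,e_2$ and an inspecting environment with noise-free rewards such that, after at most $T/4$ forced actions, the following hold with probability at least $0.97$.*

*(i) Every $a\in U$ with $\|a\|\le1$ has $\|S^\top V^{-1}a\|<\ell^{10}\lambda^{-1/2}(\lambda/T)^\alpha\le\ell^{10}T^{-\alpha}$.*

*(ii) The estimate has the wrong sign at $x$, with $\langle x,\hat\theta\rangle<-\gamma$.*

*(iii) Some $u\ne0$ has $\|S^\top u\|/\sqrt\nu\le AT^{-\alpha/4}\|u\|_V$.*

The environment repeatedly finds a direction in which the perturbations nearly cancel, and then supplies data orthogonal to it. These data cannot undo the cancellation, but they create a slightly better direction nearby.

Part (iii) has no logarithmic loss. Keeping the deviation bonus within a constant factor of the LinUCB width in all directions therefore requires $M=\Omega(d\log T)$ against inspecting environments. Proposition 1 shows that this order suffices.

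**Proposition 3 (Choices reveal the scatter).** *Let $1/T\le\beta\le T$. For the maximum bonus, assume also that $\min\{d,M\}\ge C\log\ell$. An ordinary environment offering at most two actions per round achieves (i) and (ii) within $T/2$ rounds, with probability at least $0.9$.*

**Proposition 4 (The regret exponent, to within one member).** *For the deviation bonus,*
$$\ell^{-20}\,T^{\frac12+(1-\varepsilon)\kappa(\nu)}\ \le\ R^*\ \le\ Cd(\log T)^{5/2}\,T^{\frac12+\kappa(\nu-1)}.$$
*For every tuning, the lower bound is attained with probability at least $0.9$ using at most two actions per round. The upper bound also holds against inspecting environments.*

*For the maximum bonus, the upper bound holds with an extra factor $\sqrt M$. The lower bound holds if $\min\{d,M\}\ge C\log\ell$, and without this condition against inspecting environments.*

Proposition 4 is the main result. A small $\beta$ lets the environment extinguish the bonus before the reward is learned. A $\beta$ large enough to prevent this causes excessive exploration in a different environment. Table 1 gives examples, and all proofs appear in the Appendix.

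**Table 1.** Bounds on the regret exponent as $T\to\infty$, for the deviation bonus with $d=10$.

| Members $M$ | 20 | 22 | 30 | 50 | 128 |
|---|---|---|---|---|---|
| Lower bound | 1 | 0.909 | 0.737 | 0.615 | 0.538 |
| Upper bound | 1 | 0.950 | 0.750 | 0.618 | 0.539 |

### 4.2 Consequences for ensemble size

**Proposition 5 (Members needed for a regret target).** *Consider the deviation bonus with $M\ge6$.*

*(i) Fix $d$, $M$ and $0<b<1/2$. Then $R^*\le T^{1/2+b+o(1)}$ requires $M\ge d+1+\frac{d-1}{2b}$, and it holds if $M\ge d+2+\frac{d-1}{2b}$.*

*(ii) Fix $b\ge3$. If $T\ge C_bd^{C_b}$ for a suitable constant $C_b$, the least $M$ with $R^*\le(d\log T)^b\sqrt T$ is*
$$\Theta_b\!\left(\frac{d\log T}{\log(d\log T)}\right).$$

The construction also applies to ensemble sampling, which acts greedily for $\hat\theta+\beta V^{-1}S^j$ with $j$ uniform. Here inflation does not help at all.

**Proposition 6 (All members can be made pessimistic).** *Let $T\ge Cd^C$, $1\le\lambda\le\sqrt T$ and $5\le M\le cd\log T/\log(d\log T)$. There is an inspecting environment, with at most two actions per round, in which ensemble sampling has $R_T\ge T/(d\log T)^C$ with probability at least $0.9$, for every $\beta\ge0$.*

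## 5 Discussion

Full rank does not make an ensemble's uncertainty reliable. Even with many more members than dimensions, data can move the members together while leaving one direction poorly measured. The environment needs no direct access to the members, because a learner that acts on disagreement reveals it.

This gives the conjecture in [4] a quantitative answer for adaptive action sets. Incremental bonuses do extend to linear bandits. About $2d$ members give sublinear regret, and of order $d\log T/\log(d\log T)$ give square-root regret up to polynomial factors in $d$ and $\log T$. However, the logarithmic ensemble that suffices with re-randomisation has regret $T^{1-o(1)}$ without it, whenever $2d>M$.

## 6 Conclusions and future work

For the deviation bonus, keeping perturbations fixed adds about $(d-1)/(2(M-d))$ to the regret exponent. No ensemble size independent of the horizon attains exponent $1/2$.

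The analysis assumes Gaussian perturbations, exact ridge regression, a bonus added to the ridge estimate, and constant inflation. The lower-bound environment adapts its action sets and uses short actions as probes. The results therefore do not close the gap in [7] for a fixed action set. The remaining difference of one member is open, as is a version of Proposition 6 for ordinary environments.

## Appendix A. Proofs

### Proposition 1

Fix a unit vector $u$. The increments of $S_t^\top u$ are predictable scalar multiples of fresh standard Gaussian vectors. By the embedding in [7], on an extended probability space $S_t^\top u=B(\|u\|_{V_t}^2)$ for a standard Brownian motion $B$ in $\mathbb R^\nu$. The clock lies in $[\lambda,\lambda+T]$, which is covered by $J=\lceil\log_2(1+T)\rceil$ intervals $[s,2s]$.

Brownian motion started at $z$ ever hits the centred ball of radius $r$ with probability at most $(r/\|z\|)^{\nu-2}$. Put $p=\nu/2-1$. Then $\mathbb E\|B(s)\|^{-2p}=(2s)^{-p}/\Gamma(p+1)$. Take $r^2=2s\nu\tau^2$, and use $\Gamma(p+1)\ge(p/e)^p$ and $\nu/p\le4$. This gives
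$$P\big(\exists t\le T:\ \|S_t^\top u\|\le\tau\sqrt\nu\,\|u\|_{V_t}\big)\le J(4\tau)^{\nu-2}. \tag{3}$$
Doob's inequality for $\exp(\|B(\cdot)\|^2/(8s))$ on each interval gives
$$P\big(\exists t\le T:\ \|S_t^\top u\|\ge h\sqrt\nu\,\|u\|_{V_t}\big)\le J\,2^{\nu/2}e^{-h^2\nu/8}. \tag{4}$$

Put $\delta'=\delta/3$ and $L=\sqrt{(d+T)/\delta'}$. The submartingale $\|S_t\|_F^2$ has mean at most $\nu(\lambda d+T)$. Outside an event of probability $\delta'$, both $u\mapsto\|S_t^\top u\|/\sqrt\nu$ and $u\mapsto\|u\|_{V_t}$ are therefore $L\sqrt\lambda$-Lipschitz for all $t\le T$. On the sphere, $\|u\|_{V_t}\ge\sqrt\lambda$. For $\omega\le1$, the sphere has an $\omega$-net of size at most $2d(3/\omega)^{d-1}$ [15, Proposition 2.1].

Apply (3) on a net with $\omega=\tau/(4L)$, where
$$4\tau=(192JL/\delta')^{-(d-1)/(\nu-d-1)}.$$
Since $2d\le4^{d-1}$, the failure probability is at most
$$2dJ(48L)^{d-1}(4\tau)^{\nu-d-1}\le\delta'.$$
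The Lipschitz bounds extend the lower estimate to the sphere with constant $\tau/2\ge\rho$.

Apply (4) on a net with $\omega=1/L$ and $h^2=C(1+d\log(T/\delta)/\nu)$. This fails with probability at most $\delta'$, and it extends to the sphere with constant $3h$. ∎

### Proposition 2

*Construction.* Let $m=\min\{d-1,\lfloor\nu/2\rfloor\}$ and $U=\operatorname{span}(e_1,\dots,e_{m+1})$. All actions lie in $U$, so we restrict $V$ and $S$ to these coordinates. Put $f=\nu-m-1$ and $\mu=m/f$. Since $\nu\ge\max\{2m,m+3\}$,
$$f\ge2,\qquad \nu\le3f,\qquad \mu\le\tfrac32,\qquad \alpha=\tfrac12(1-\varepsilon)\min\{\mu,1\}.$$
Write $y^\top$ for the first row of $S$ and $W$ for its other $m$ rows.

Set $\eta=(\varepsilon/7)^2$, $n_k=\ell^8\lambda(1+\eta)^k$ and $\Delta_k=\eta n_k$. Let $K$ be the largest integer with $n_K\le T/(32M)$. Our assumptions give $n_K\ge T/\ell$ and $2(K+2)\le\ell$.

To force a vector *with weight* $w$, we force multiples of it whose multipliers lie in $(0,1/2]$ and have squares summing to $w$. This takes $\lceil4w\rceil$ rounds.

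As a warm-up, force each of $e_2,\dots,e_{m+1}$ with weight $n_0-\lambda$. Then run blocks $k=0,\dots,K-1$. Let $y_k,W_k$ be the values after $k$ blocks, and define
$$h_k^*=\arg\min_h\|y_k-W_k^\top h\|,\qquad z_k=y_k-W_k^\top h_k^*,\qquad r_k=\|z_k\|.$$
At the start of block $k$, the environment obtains a vector $h_k$ satisfying
$$\|W_k^\top(h_k-h_k^*)\|\le r_k/T. \tag{5}$$
An inspecting environment takes $h_k=h_k^*$; the tolerance is needed for Proposition 3. If $\|h_k\|>1$, it is replaced by zero. For each $i\le m$, the environment then forces $e_{i+1}+h_{k,i}e_1$ with weight $\Delta_k$. We put $h_K=h_K^*$.

All actions lie in the unit ball, and their number is at most $m(4n_K+K+1)\le T/4$. Block $k$ has the effect
$$W_{k+1}=W_k+\sqrt{\Delta_k}\,\Xi_k,\qquad y_{k+1}=y_k+\sqrt{\Delta_k}\,\Xi_k^\top h_k, \tag{6}$$
where $\Xi_k$ is a fresh standard Gaussian matrix. Thus $y-W^\top h_k$ does not change during the block. Also, $X_k=W_k/\sqrt{n_k}$ is standard Gaussian whatever vectors $h_k$ are used.

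*Progress in one block.* Let $P_k$ project onto the row space of $W_k$. Put $\hat z=z_k/r_k$, or any unit vector in $\ker W_k$ if $r_k=0$. Define $q_k=\|P_{k+1}\hat z\|^2\in[0,1]$.

Condition on the history $\mathcal F_k$ before $\Xi_k$ is drawn. Put $X'=X_k+\sqrt\eta\,\Xi_k$ and $g=\Xi_k\hat z$, so that $X'\hat z=\sqrt\eta\,g$. For every $b\in\mathbb R^m$,
$$q_k\ge1-\|\hat z-X'^\top b\|^2=2\sqrt\eta\,b^\top g-\|X'^\top b\|^2.$$
Choose $b=\sqrt\eta\,Bg$, where $B=(X_kX_k^\top+sI)^{-1}$ and $s=2\eta\nu$. The cross term in $\|X'^\top b\|^2$ is odd in $\Xi_k$ and has mean zero. Splitting $\Xi_k$ along $\hat z$ and its orthogonal complement gives
$$\mathbb E\big[\|\Xi_k^\top Bg\|^2\mid\mathcal F_k\big]=(\operatorname{tr}B)^2+(\nu+1)\operatorname{tr}B^2\le2\nu\operatorname{tr}B^2.$$
Consequently,
$$\mathbb E[q_k\mid\mathcal F_k]\ge\eta\big(2\operatorname{tr}B-\operatorname{tr}[B^2(X_kX_k^\top+sI)]\big)=\eta\operatorname{tr}B=:\varphi(X_k). \tag{7}$$
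Note that $0\le\varphi\le m/(2\nu)\le\mu$.

We next bound $\mathbb E\varphi$. The Schur complement formula gives
$$\frac1{B_{ii}}\overset{d}{=}s+\chi^2_{f+2}+\sum_{j=1}^{m-1}\frac{s\,g_j^2}{\sigma_j^2+s}.$$
Here the $\sigma_j$ are the singular values of $X_k$ without row $i$. The standard normals $g_j$, the chi-squared variable and the vector $(\sigma_j)$ are independent. The inverse Wishart mean is $\mathbb E\sum_j\sigma_j^{-2}=(m-1)/(\nu-m)\le1$, so the last sum has mean at most $s$. Jensen's inequality and the ratio of chi-squared densities give
$$\mathbb EB_{ii}\ge\mathbb E\frac1{\chi^2_{f+2}+2s}=\frac1f\,\mathbb E\frac{\chi^2_f}{\chi^2_f+2s}.$$
Since $s\le6\eta f$, we have $2s/(\chi_f^2+2s)\le\sqrt{3\eta}\,(\chi_f^2/f)^{-1/2}$. The mean of $(\chi_f^2/f)^{-1/2}$ is $\sqrt\pi$ for $f=2$ and at most $\sqrt{f/(f-2)}\le\sqrt3$ for $f\ge3$. Hence
$$\mathbb E\varphi(X_k)\ge(1-4\sqrt\eta)\,\mu\eta. \tag{8}$$

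*Progress over all blocks.* The matrices $X_j$ and $X_k$ have cross-covariance $(1+\eta)^{-|j-k|/2}I$. The Hermite expansion of $\varphi$ therefore gives
$$\operatorname{Cov}(\varphi(X_j),\varphi(X_k))\le\mu^2(1+\eta)^{-|j-k|/2}.$$
Thus $\Phi_k=\sum_{j<k}\varphi(X_j)$ has variance at most $C\mu^2k/\eta$. By (8) and Chebyshev's inequality,
$$P\big(\Phi_k<(1-5\sqrt\eta)\mu\eta k\big)\le\frac{C}{\eta^4k}.$$
Sum this over $k=\lfloor k_*(1+\eta)^i\rfloor$, $i\ge0$, with $k_*$ a large multiple of $\eta^{-5}$. Since $\Phi_k$ is increasing, with probability at least $0.99$ we have $\Phi_k\ge(1-6\sqrt\eta)\mu\eta k-C_\varepsilon$ for all $k\le K$.

Put $t=\sqrt\eta$. By (7) and $0\le q_j\le1$, the process
$$\exp\Big((1-e^{-t})\Phi_k-t\sum_{j<k}q_j\Big)$$
is a supermartingale. By Ville's inequality it stays below $100$ with probability at least $0.99$. As $(1-e^{-t})/t\ge1-t/2$, with probability at least $0.98$,
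$$\sum_{j<k}q_j\ge(1-\varepsilon)\mu\eta k-C_\varepsilon\ge2\alpha\ln\frac{n_k}{n_0}-C_\varepsilon\qquad(k\le K). \tag{9}$$

We also have $\mathbb E\|X_k\|_F^2=m\nu$, $\mathbb E\operatorname{tr}(X_kX_k^\top)^{-1}=\mu$ and $\mathbb E\|y_0\|^2\le2\nu\lambda$. For large $A$, Markov's inequality and a union bound show that, with probability at least $0.99$,
$$\|y_0\|\le20\sqrt{\nu\lambda},\qquad \frac{\sqrt{n_k}}{\ell}\le\sigma_{\min}(W_k)\le\|W_k\|\le\ell\sqrt{n_k}\quad(k\le K). \tag{10}$$
Neither (9) nor (10) uses (5). The rest of the proof is deterministic given all three.

*The residual and the coefficients.* By (6), $z_{k+1}=(I-P_{k+1})(y_k-W_k^\top h_k)$. Hence
$$r_{k+1}\le r_k\big(\sqrt{1-q_k}+1/T\big)\le r_k\,e^{-q_k/2}(1+2/T).$$
For large $A$, (9) and (10) give
$$r_k\le A\sqrt{\nu\lambda}\,(n_0/n_k)^\alpha\le\bar r_k:=\ell\sqrt\lambda\,(n_0/n_k)^\alpha. \tag{11}$$

Similarly, $W_{k+1}^\top(h_{k+1}^*-h_k)=P_{k+1}(y_k-W_k^\top h_k)$. With (5) and (10), this yields $\|h_{k+1}-h_k\|\le2\ell\bar r_k/\sqrt{n_k}$. Also $\|h_0\|\le2\ell\bar r_0/\sqrt{n_0}$. Summing these bounds gives, for $j\ge k$,
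$$\|h_j-h_k\|\le\frac{\ell^2\bar r_k}{\sqrt{n_k}},\qquad \|h_j\|\le\frac{\ell^2\bar r_0}{\sqrt{n_0}}=\frac1\ell. \tag{12}$$
Applied inductively, these estimates also show that no $h_k$ is replaced by zero.

For (iii), take $u=(1,-h_K^*)$. Then $S^\top u=z_K$ and $\|u\|_V\ge\sqrt\lambda$. The claim follows from (11), because $n_K/n_0\ge\sqrt T/\ell^9\ge T^{1/4}$.

*The final design.* Put $p=n_K^{-1}\sum_{k<K}\Delta_kh_k$ and now let $u=(1,-p)$. Then $\|p\|\le1/\ell$. Block inversion gives
$$V^{-1}=\frac{uu^\top}{D}+\frac1{n_K}\begin{pmatrix}0&0\\0&I_m\end{pmatrix},\qquad
D=\min_h\Big(\lambda+n_0\|h\|^2+\sum_{k<K}\Delta_k\|h-h_k\|^2\Big). \tag{13}$$
Taking $h=h_K$ and using (12) shows that
$$\lambda\le D\le\lambda+(K+1)\ell^6\lambda\le\ell^7\lambda.$$

Since $\alpha\le1/2$, the sequence $\bar r_k\sqrt{n_k}$ increases. Therefore
$$n_K\|h_K-p\|=\Big\|n_0h_K+\sum_{k<K}\Delta_k(h_K-h_k)\Big\|\le\ell^3\bar r_K\sqrt{n_K}.$$
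It follows that $\|S^\top u\|=\|z_K+W_K^\top(h_K-p)\|\le2\ell^4\bar r_K$. By (13) and $n_0/n_K\le\ell^9\lambda/T$,
$$\|V^{-1}S\|\le\frac{4\ell^4\bar r_K}{\lambda}+\frac{\ell}{\sqrt{n_K}}<\ell^{10}\lambda^{-1/2}(\lambda/T)^\alpha.$$
This proves (i).

Noise-free rewards give $\hat\theta=\theta-\lambda V^{-1}\theta$. Both $\langle x,u\rangle$ and $\langle\theta,u\rangle$ are at least $3/8$, and $\lambda/n_K\le\gamma$. Thus
$$\langle x,\hat\theta\rangle=\frac\gamma4-\frac{\lambda\langle x,u\rangle\langle\theta,u\rangle}{D}+\frac{\lambda}{4n_K}\le\frac\gamma2-\frac{\ell\gamma}{8}<-\gamma, \tag{14}$$
which proves (ii). ∎

### Proposition 3

First consider an ideal run in which the environment can ask the learner to compare two vectors of $U$ without causing an update. The environment knows $V$ and $\hat\theta$, and it must obtain (5) in each block.

Apply Proposition 1 in $U$, where its exponent is $m/(2(\nu-m-2))\le3/2$. With probability at least $0.99$, all singular values of $S$ stay in $[T^{-C},T^C]$. Those of $V$ lie in $[1,2T]$, and $\|\hat\theta\|\le1$. On this event, $\beta N(a)/\|a\|$ lies between two fixed powers of $T$, and $r_k\ge\sigma_{\min}(S)\ge T^{-C}$. Below, *accurately* means with error at most $T^{-C'}$, for an absolute constant $C'$ as large as required.

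*Evaluating the bonus.* Choose a unit vector $a_0\in U$ orthogonal to $\hat\theta$. Then $I(a_0)=\beta N(a_0)>0$. If $I(a)\ge0$, comparing $a$ with $sa_0$ for $s>0$ tells whether $I(a)/I(a_0)>s$. Bisection finds this ratio accurately with $O(\log T)$ comparisons. We draw each threshold uniformly from the middle third of the current interval, so ties have probability zero.

Let $a$ be a unit vector. Since $N$ is even, we may assume $\langle a,\hat\theta\rangle\ge0$. For $\tau$ a sufficiently small fixed power of $T$, all three index values in the identity
$$\beta N(a)=I(a)-\frac{I(a_0+\tau a)-I(-a_0-\tau a)}{2\tau}$$
are positive. Three bisections therefore give $N(a)/N(a_0)$ accurately. By homogeneity, the environment can accurately evaluate $F(u)=N(Vu)/N(a_0)$ for any $\|u\|\le T$.

It suffices to recover $G=SS^\top$ accurately up to this common scale. Indeed, $h_k^*=(WW^\top)^{-1}Wy$ is a scale-invariant function of $G$, and the singular-value bounds make its Lipschitz constant polynomial in $T$.

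*Deviation bonus.* Here $F(u)^2$ is proportional to $u^\top Gu$. Evaluating it at the vectors $e_i$ and $e_i+e_j$ recovers $G$ by polarisation.

*Maximum bonus.* Here $F(u)$ is proportional to $\max_j|\langle S^j,u\rangle|$. Let $w_j$ be the columns of $W_k$. Gaussian concentration shows that, except with probability $C(K+1)\nu^2e^{-cm}\le0.01$, in every block
$$\frac12\le\frac{\|w_j\|^2}{mn_k}\le2,\qquad \frac{|\langle w_i,w_j\rangle|}{\|w_i\|\|w_j\|}\le\frac18\quad(i\ne j).$$

Draw $u=(0,g)$ with $g$ standard Gaussian. Each member $j$ attains the maximum with probability at least $\nu^{-C}$. To see this, write $g=t\,w_j/\|w_j\|+g_\perp$ and put $b=\sqrt{2\ln(4\nu)}$. With probability at least $1/2$, every $i$ has $|\langle w_i,g_\perp\rangle|\le b\|w_i\|$. Independently, $t\ge4b$ with probability at least $\nu^{-C}$. On both events, every $i\ne j$ satisfies
$$|\langle w_i,g\rangle|\le2\|w_j\|(t/8+b)\le\tfrac34|\langle w_j,g\rangle|.$$

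Make $O(\nu^C\log T)$ such draws per block. Each $\langle w_i\pm w_j,g\rangle$ has variance at least one. Hence, except with probability $0.01$ over all blocks, every member attains the maximum in some draw, every draw has $\|g\|\le T/2$, and its two largest absolute values differ by at least $T^{-4}$.

The function $F$ is then linear on a ball of radius $T^{-C}$ around each draw. Finite differences accurately recover the maximising column, up to sign and the common scale. The cosine bound identifies repeated columns. Summing outer products over distinct columns recovers $G$ up to scale.

*Removing the ideal comparisons.* Either procedure uses at most $\ell^C\le T/4$ comparisons in total. In the real run, the environment implements a comparison of $a$ and $a'$ by offering $\{\iota a,\iota a'\}$ for a small $\iota>0$. The index is positively homogeneous, so this scaling does not affect the choice in a given state. The environment ignores these rounds when computing its own copies of $V$ and $\hat\theta$.

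Couple the two runs by using the same coins and perturbations. On the successful ideal event, the finitely many comparisons are almost surely strict. By induction over rounds, for all sufficiently small $\iota$ the real run has the same outcomes and forced actions, and its state converges to the ideal state as $\iota\to0$. The inequalities (i) and (ii) are strict and so persist.

The ideal run succeeds with probability at least $0.94$. By Fatou's lemma, some deterministic $\iota>0$ gives real success probability at least $0.9$. ∎

### Proposition 4

*Upper bound.* If $\nu<2d$, then $\kappa(\nu-1)=1/2$ and $R_T\le2T$ suffices. Otherwise take $\lambda=1$. We use two results from [14]. With probability at least $1-\delta$, for all $t\le T$,
$$\|\hat\theta_t-\theta\|_{V_t}\le\beta_0:=1+\sqrt{2\ln(1/\delta)+d\ln(1+T/d)}.$$
In addition, $\sum_{t\le T}\|a_t\|_{V_{t-1}^{-1}}^2\le2d\ln(1+T/d)$ always holds.

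Set $\beta=\beta_0/\rho$. By Proposition 1 and (2), with probability at least $1-2\delta$ we have $I(a)\ge\langle a,\theta\rangle$ for all actions and rounds. For the deviation bonus, the regret in round $t$ is then at most
$$I(a_t)-\langle a_t,\theta\rangle\le(\beta_0+\beta H)\|a_t\|_{V_{t-1}^{-1}}.$$
Cauchy–Schwarz gives $R_T\le C(H/\rho)\,d\sqrt T\log(T/\delta)$. At $\delta=0.05$, we have $H\le C\sqrt{\log T}$ and $1/\rho\le CT^{\kappa(\nu-1)}\log T$, which proves the claim. For the maximum bonus, (2) replaces $H$ by $H\sqrt M$.

*Lower bound.* There are three ranges of $\beta$.

Suppose $1/T\le\beta\le\ell^{-18}T^\alpha$. Run Proposition 3, or Proposition 2 for an inspecting environment, and then offer $\{x,0\}$ in every remaining round. Parts (i) and (ii) give $I(x)<0=I(0)$. The learner chooses zero, which leaves its state unchanged. Hence $R_T\ge\gamma T/8\ge T/\ell^9$.

Suppose $\beta<1/T$. Run only the warm-up. Then (14) holds with $p=0$, $D=\lambda$ and $n_0$ in place of $n_K$. By (10), $\beta N(x)\le2\ell/T<\gamma$. Offering $\{x,0\}$ again gives $R_T\ge T/\ell^9$.

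Suppose $\beta>\ell^{-18}T^\alpha$. Offer $\{e_1,0\}$ in every round, with noise-free rewards and parameter $-\Delta e_1$, where $\Delta=\ell^{-20}T^{\alpha-1/2}$. The estimate of the first coordinate is always at least $-\Delta$. By (2) and (3) with $\tau=1/\ell$, with probability at least $0.9$,
$$\beta N(e_1)\ge\frac{\beta}{\ell\sqrt{2T}}>\Delta$$
in every round. The learner always chooses $e_1$, so $R_T=\ell^{-20}T^{1/2+\alpha}$.

Since $\alpha\le1/2$, each case gives the stated bound. ∎

### Proposition 5

For (i), let $T\to\infty$ and then $\varepsilon\to0$ in Proposition 4. The condition $\kappa(M-1)\le b$ is necessary, and $\kappa(M-2)\le b$ is sufficient.

For (ii), put $Q=d\log T$. Take $M=\lceil4d\log T/\log Q\rceil\ge2d+4$. Then $\kappa(M-2)\le d/M$, so $T^{\kappa(M-2)}\le Q^{1/4}$. The upper bound is at most $CQ^{11/4}\sqrt T\le Q^b\sqrt T$.

Conversely, let $M\le c_bd\log T/\log Q$ and take $\varepsilon=1/2$. For large $C_b$, we have $\ell\le Q^3$ and $T\ge\ell^{C_0}$. Since $\kappa(\nu)\ge\min\{1/2,\,d/(4M)\}$,
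$$T^\alpha\ge\min\{T^{1/4},\,Q^{1/(8c_b)}\}. \tag{15}$$
This exceeds $\ell^{20}Q^b$ when $c_b$ is small and $C_b$ is large. The lower bound then gives $R^*>Q^b\sqrt T$. ∎

### Proposition 6

Take $\nu=M$ and $\varepsilon=1/2$. As in (15), the hypotheses give $\ell\le(d\log T)^3$, $T\ge\ell^{C_0}$ and $T^{\alpha/2}\ge\ell^{18}$.

Run the construction of Proposition 2 on $\tilde S=S+\sqrt\lambda\,e_1\mathbf 1^\top$. The updates (6) are unchanged. The proof used the initial first row only through $\mathbb E\|y_0\|^2\le2\nu\lambda$, which still holds. Thus, with probability at least $0.97$, part (i) holds for $\tilde S$, together with (13) and (14). For every member $j$,
$$x^\top V^{-1}S^j=x^\top V^{-1}\tilde S^j-\frac{\sqrt\lambda\,\langle x,u\rangle}{D}\le\lambda^{-1/2}\Big(\ell^{10}T^{-\alpha/2}-\tfrac38\ell^{-7}\Big)<0.$$
Also $\langle x,\hat\theta\rangle<0$. Every member therefore prefers zero to $x$, whatever $\beta\ge0$ is used. Offering $\{x,0\}$ for the remaining rounds gives $R_T\ge T/\ell^9$. ∎
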